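# A Topological Internal Model Principle for Output Regulation on Matrix Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what an error-feedback regulator must contain when a fully actuated, left invariant kinematic system on a matrix Lie group has to follow a reference in a homogeneous space. The stabiliser is assumed compact. The reference is a known smooth quasi-periodic motion with $d$ independent frequencies, unknown phase and no continuous symmetry. It defines a principal bundle over the torus of the exosystem, and the answer depends on the rational characteristic classes of this bundle. If they vanish, a subharmonic copy of the exosystem is enough. If they do not, the error produced by almost periodic inputs cannot be made small, so linear internal models of every order fail. A nilflow of step at most two always works and gives local exponential regulation. A lower bound on the dimension of stable attractors yields the exact least order of a regulator when the identity component of the stabiliser is abelian, and for every compact stabiliser when $d\le4$. The least order never exceeds $d(d+1)/2$, and this value is attained.

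## 1 Introduction

Output regulation is the problem of tracking every reference produced by an autonomous exosystem, using feedback from the error. For linear systems, the internal model principle of Francis and Wonham [1] says that the regulator must reproduce the modes of the exosystem. Isidori and Byrnes [2] carried the theory to nonlinear systems near an equilibrium, where the steady state is a function of the exosystem state given by the regulator equations. Later work allowed set-valued steady states [3], proved general existence theorems for minimum-phase plants [4], and studied least orders [5] and the limits of robustness [6]. These results are set in Euclidean spaces.

De Marco, Marconi, Hamel and Mahony [7] posed the problem on matrix Lie groups, with relative measurements of markers in a homogeneous space. Their regulator contains a copy of a linear oscillator. It also reads the absolute state of the plant, and the markers are assumed to determine the group error locally. That assumption excludes tasks such as pointing an antenna, in which part of the state is left free. Tracking controllers for homogeneous spaces are available when the state and the reference trajectory are given [8, 9]. Known topological obstructions, such as [10, 11], concern the stabilisation of a prescribed set. None of these works determines which internal model is needed.

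This paper drops the assumption on the markers and allows the regulator to read only the relative measurement. The configurations with zero error then form a principal bundle over the exosystem. For compact stabilisers, and for quasi-periodic references without continuous symmetry, we prove three things.

1. A regulator with an almost periodic steady-state input exists if and only if the rational characteristic classes of this bundle vanish.
2. Whatever these classes are, there is a locally exponentially convergent regulator whose internal model is a nilflow of step at most two.
3. Every independent characteristic class of degree two costs at least one more controller state. This bound is exact when the identity component of the stabiliser is abelian.

Thus, on a homogeneous space, the internal model may have to be strictly larger than the exosystem and have different dynamics. This happens with a perfectly known plant and an arbitrarily small domain of attraction. For example, Section 5 gives a target whose position is a constant plus two harmonics. Under any almost periodic angular velocity, the error of a camera pointed at this target has upper limit $180^\circ$. An explicit regulator of order three removes the error locally, and no regulator of order two does.

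Several ideas come from other fields. Fibre bundles obstruct continuous inverse kinematics and repeatable motion in robotics [12, 13]. The closest dynamical precedent is the theory of quantum systems driven at two frequencies [14, 15]. There, Crowley, Martin and Chandran found that a nonzero Chern number leads to aperiodic evolution under a given drive. Here the drive is chosen by the controller, so the obstruction has to be proved for all almost periodic inputs and all controllers. The removal of torsion obstructions by self-coverings is adapted from Belegradek and Kapovitch [16, Theorem 4.4]. The use of a covering space with finite-dimensional homology follows an idea of Milnor [17]. To our knowledge, the resulting internal model principle and the dimension bound for attractors are new.

Section 2 fixes notation and formulates the problem. Section 3 states and proves the main theorem. Section 4 sharpens it for $\mathrm{SO}(3)$, Section 5 gives examples, and Section 6 concludes.

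## 2 Notation and Problem Formulation

### 2.1 Notation and basic facts

Let $G\subset \mathrm{GL}(n,\mathbb R)$ be a closed connected subgroup with Lie algebra $\mathfrak g$, and let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. A continuous signal is *asymptotically almost periodic* if it is the sum of a Bohr almost periodic signal and a signal tending to zero.

Cohomology has rational coefficients unless stated otherwise. For compact metric spaces we use Čech cohomology and covering dimension. The ring $H^*(\mathbb T^d)$ is an exterior algebra, and $H^2(\mathbb T^d;\mathbb Z)$ is identified with the integral alternating forms on $\mathbb R^d$. Besides textbook homological algebra, we use the following facts.

- **(F1)** A finite regular covering of compact metric spaces induces an injection in rational cohomology [18, Ch. III].
- **(F2)** If a continuous map from a compact metric space $A$ to a manifold $Z$ has finite fibres, then $\dim A\le\dim Z$ [19, Ch. VI].
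- **(F3)** If $K$ is a compact connected Lie group, then $H^*(BK)$ is a polynomial algebra on generators of positive even degree [20]. The pullbacks of its classes of positive degree under the classifying map of a principal $K$-bundle are the *rational characteristic classes* of the bundle. They vanish on its total space.

Let $b=(b_1,\dots,b_s)$ be integral alternating forms on $\mathbb R^d$. The product
$$
(\alpha,\beta)(\alpha',\beta')=(\alpha+\alpha',\ \beta+\beta'+b(\alpha,\alpha'))
$$
makes $\mathbb R^d\times\mathbb R^s$ a nilpotent group of step at most two, with commutators $(0,2b(\alpha,\alpha'))$. Let $N_b$ be its quotient by left translations from the lattice $\Gamma_b=\mathbb Z^d\times\mathbb Z^s$. This is a compact manifold with fundamental group $\Gamma_b$. For $c\in\mathbb R^d$, the left invariant vector field
$$
\dot\alpha=c,\qquad \dot\beta=b(\alpha,c) \tag{1}
$$
defines a *nilflow* on $N_b$. If $s=0$, this is a linear flow on $\mathbb T^d$.

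The forms $d\beta_i-b_i(\alpha,d\alpha)$ descend to $N_b$ and have differentials $-2b_i$. Hence $\mathrm{pr}:N_b\to\mathbb T^d$, $(\alpha,\beta)\mapsto\alpha$, is a principal $\mathbb T^s$-bundle with Chern classes $\pm2b_i$, and $\mathrm{pr}^*b_i=0$ in $H^2(N_b)$.

### 2.2 Problem formulation

The plant is the left invariant system
$$
\dot X=XU,\qquad X\in G,\quad U\in\mathfrak g. \tag{2}
$$
Stack the constant markers into a vector $\mathring y\in V=(\mathbb R^n)^\nu$, on which $G$ acts diagonally. Let $H$ be the stabiliser of $\mathring y$ and $H^0$ its identity component. The orbit $Y=G\mathring y$ carries the manifold structure of $G/H$.

The exosystem and the reference are
$$
\dot\theta=\omega,\qquad \theta\in\mathbb T^d,\qquad y_d=r(\theta), \tag{3}
$$
where the entries of $\omega$ are rationally independent and $r:\mathbb T^d\to Y$ is smooth. Every oscillator $\dot w=Sw$ with $S=-S^\top$ has this form on the closure of an orbit. The data $r,\omega$ are known and the phase $\theta$ is not. The measurement and the error are
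$$
y=X^{-1}r(\theta),\qquad e=\mathring y-y .
$$

Such a reference obeys right invariant kinematics $\dot y_d=U_d(\theta)y_d$ for some smooth $U_d:\mathbb T^d\to\mathfrak g$. In [7] the velocity $U_d$ is linear in $w$, but the markers need not be quasi-periodic. Here the markers are quasi-periodic, but $U_d$ need not be linear in $w$.

A controller is a system
$$
\dot z=F(z,y),\qquad U=\Psi(z,y), \tag{4}
$$
with state in a finite-dimensional manifold $Z$ and with $F,\Psi$ locally Lipschitz. Its *order* is $\dim Z$ and its *internal model* is $\dot z=F(z,\mathring y)$.

As in [7, Theorem 1], we call (4) a *regulator* if the closed loop has a nonempty compact invariant set $A\subset G\times Z\times\mathbb T^d$ that is locally asymptotically stable and on which $e=0$. Such a set projects onto $\mathbb T^d$, because the orbits of (3) are dense. The inputs along trajectories in $A$ are the *steady-state inputs*.

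Define the linear maps
$$
J(\theta):\mathfrak g\times\mathbb R^d\to V,\qquad J(\theta)(\xi,\delta)=\xi\, r(\theta)+Dr(\theta)\,\delta .
$$

**Assumption 1.** The stabiliser $H$ is compact.

**Assumption 2.** If $J(\theta)(\xi,\delta)=0$ for all $\theta$, then $(\xi,\delta)=0$.

Assumption 1 holds for every compact $G$, and for $\mathrm{SE}(n)$ when one of the markers is a point. It makes the map $G\to Y$ proper and gives $Y$ a complete $G$-invariant Riemannian metric. We write $\operatorname{dist}$ for the distance and $\iota>0$ for the injectivity radius.

Assumption 2 is an observability condition. It says that the group
$$
\Sigma=\{(g,\delta)\in G\times\mathbb T^d:\ r(\theta+\delta)=g\,r(\theta)\text{ for all }\theta\}
$$
has zero Lie algebra. Since $\Sigma$ is compact by Assumption 1, it is finite.

The configurations with zero error form the principal $H$-bundle
$$
P=\{(X,\theta):X\mathring y=r(\theta)\}\longrightarrow\mathbb T^d .
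$$
The regulator equation $\Pi(\theta)\mathring y=r(\theta)$ has a continuous solution exactly when $P$ is trivial.

To allow for disconnected $H$, put $k_0=|H/H^0|$ and $P'=\{(X,\theta):X\mathring y=r(k_0\theta)\}$. The covering $P'/H^0\to\mathbb T^d$ has trivial monodromy. So each component of $P'$ is a principal $H^0$-bundle, and the components are right translates of one of them, say $P_0$.

**Definition.** The *characteristic ideal* $\mathcal I\subset H^*(\mathbb T^d)$ is the ideal generated by the rational characteristic classes of $P_0$. We put
$$
\rho=\dim\big(\mathcal I\cap H^2(\mathbb T^d)\big).
$$
We let $\sigma$ be the least number of classes of degree two that generate an ideal containing $\mathcal I$.

A different choice of $P_0$ amounts to an automorphism of $H^0$ and gives the same ideal. Since $\mathcal I$ lies in degrees at least two,
$$
\rho\le\sigma\le d(d-1)/2,
$$
and $\sigma=0$ if and only if $\mathcal I=0$.

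**Lemma 1.** *The ideal $\mathcal I$ pulls back to zero on $P$. If $(X,\theta):M\to G\times\mathbb T^d$ is continuous and $\operatorname{dist}(X\mathring y,r(\theta))<\iota$ on $M$, then $\theta:M\to\mathbb T^d$ lifts to $P$. In particular, $\mathcal I$ pulls back to zero on $M$.*

*Proof.* Let $c\in\mathcal I$ have degree $j$. Pull it back to $P$, and then along the finite regular covering $P'\to P$, $(X,\theta)\mapsto(X,k_0\theta)$. The result is the pullback of $k_0^jc$ from the base of $P'$, which is zero by (F3). The first claim follows from (F1).

The open ball of radius $\iota$ about $\mathring y$ is contractible. It therefore carries a continuous map $s$ to $G$ with $s(y)\mathring y=y$. The required lift is $\big(X\,s(X^{-1}r(\theta)),\ \theta\big)$. ∎

## 3 A General Output Regulation Result

**Theorem 1.** *Consider system (2) with exosystem (3), and let Assumptions 1 and 2 hold.*

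**(a)** *There is a smooth regulator of order $d+\sigma$ whose internal model is a nilflow (1), with $c=\omega/m$ for some integer $m\ge1$. There is also a smooth regulator of order $d+\dim H$. For both, the set $A$ is locally exponentially stable.*

**(b)** *If $\mathcal I\ne0$, there is $\varepsilon_0>0$ such that*
$$
\limsup_{t\to\infty}\ \operatorname{dist}\big(X(t)\mathring y,\ r(\theta(t))\big)\ge\varepsilon_0
$$
*for every asymptotically almost periodic input $U$ and all initial conditions. Hence a regulator with an almost periodic steady-state input exists if and only if $\mathcal I=0$.*

**(c)** *Every regulator has order at least $d+\rho$. If $\mathcal I\neq0$, it has order at least $d+1$.*

**Corollary 1.** *Under Assumptions 1 and 2, the least order $n_*$ of a regulator satisfies $n_*\le d(d+1)/2$, and $n_*=d$ if and only if $\mathcal I=0$. If $H^0$ is abelian, then $n_*=d+\rho$. If $d\le4$, then $n_*=d+\sigma$.*

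*Proof.* The first two claims follow directly from (a) and (c). If $H^0$ is a torus, then $\mathcal I$ is generated in degree two, so $\sigma=\rho$. The same is true when $d\le3$. When $d=4$, any nonzero class of degree two generates an ideal containing $H^4(\mathbb T^4)$. So either $\sigma=\rho$, or $\rho=0$ and $\sigma=1$. In each case the bounds in (a) and (c) agree. ∎

**Remark 1.** Suppose that $Z$ is a vector space and the internal model is linear. Its solutions that are bounded on $\mathbb R$ are almost periodic, and so are the steady-state inputs $\Psi(z(t),\mathring y)$. Thus, when $\mathcal I\ne0$, no linear internal model works, whatever its dimension, its frequencies and its nonlinear output map.

The proof of Theorem 1 occupies the rest of this section. Sections 3.1 and 3.2 prove (a), Section 3.3 proves (b), and Section 3.4 proves (c).

### 3.1 A regulator from a lift of the reference

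Let $N$ be a compact manifold, $\pi:N\to\mathbb T^d$ a submersion, and $\Pi:N\to G$ a smooth map with
$$
\Pi(z)\mathring y=r(\pi(z)). \tag{5}
$$
Choose a smooth family of linear maps $f(z):\mathbb R^d\to T_zN$ with $D\pi(z)f(z)=I$. Fix inner products on $\mathfrak g\times\mathbb R^d$ and $V$, and a gain $k_p>0$. Consider the following controller on $Z=N$:
$$
\begin{aligned}
(v,a)&=-k_p\,J(\pi(z))^\top\,\Pi(z)\,e,\\
\dot z&=f(z)(\omega+a),\\
U&=\Pi(z)^{-1}D\Pi(z)f(z)(\omega+a)+\Pi(z)^{-1}v\,\Pi(z).
\end{aligned} \tag{6}
$$

**Lemma 2.** *Under Assumption 2, the set $A=\{(\Pi(z),z,\pi(z)):z\in N\}$ is invariant and locally exponentially stable for the closed loop, and $e=0$ on $A$.*

*Proof.* Use the coordinates $(g,\delta,z)$, where $g=X\Pi(z)^{-1}$ and $\delta=\pi(z)-\theta$. Then $A=\{g=I,\ \delta=0\}$, and (2), (5) and (6) give
$$
\dot g=gv,\qquad\dot\delta=a,\qquad \Pi(z)e=r(\theta+\delta)-g^{-1}r(\theta).
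$$
So $A$ is invariant and $e=0$ on it. Near $A$, write $g=\exp\xi$ and $x=(\xi,\delta)$. Uniformly in $\theta$,
$$
\dot x=-k_pJ(\theta)^\top J(\theta)\,x+O(|x|^2),\qquad \theta=\theta_0+\omega t .
$$

For the linear part, $\frac{d}{dt}|x|^2=-2k_p|J(\theta)x|^2$. Suppose that $|x|$ is constant on $[0,\infty)$. Then $x$ is constant and $J(\theta)x=0$ on a dense set of phases, so $x=0$ by Assumption 2.

Thus the norm of every nonzero solution is nonincreasing and eventually drops. By compactness of $\{|x(0)|=1\}\times\mathbb T^d$, there are $T>0$ and $\gamma<1$ with $|x(T)|\le\gamma|x(0)|$ for all $x(0)$ and $\theta_0$. The linear part is therefore exponentially stable, uniformly in $\theta_0$. Lyapunov's indirect method completes the proof. ∎

Taking $N=P$ and $\Pi(X,\theta)=X$ gives the regulator of order $d+\dim H$.

### 3.2 A lift defined on a nilmanifold

Choose integral classes $b=(b_1,\dots,b_\sigma)$ that generate an ideal containing $\mathcal I$, and let $N=N_b$. Then $\mathrm{pr}^*\mathcal I=0$. For an integer $k\ge1$, the dilation $\lambda_k(\alpha,\beta)=(k\alpha,k^2\beta)$ descends to a self-covering of $N$, and $\lambda_k\lambda_l=\lambda_{kl}$.

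**Lemma 3.** *For some $k\ge1$, the bundle $\lambda_k^*\,\mathrm{pr}^*P_0$ is trivial.*

*Proof.* We first show that, for every finite abelian group $E$ and every $j\ge1$, some dilation acts as zero on $H^j(N;E)$. The Serre spectral sequence of $\mathrm{pr}$ has second page
$$
H^{i}(\mathbb T^d;\mathbb Z)\otimes H^{l}(\mathbb T^\sigma;\mathbb Z)\otimes E .
$$
On this term, $\lambda_k$ acts as multiplication by $k^{i+2l}$. For $k=|E|$, this is zero whenever $i+l>0$. Hence $\lambda_k^*$ strictly raises the filtration of $H^j(N;E)$, and $(\lambda_k^*)^{j+1}=0$ there.

Now let $\varphi:N\to BH^0$ classify $\mathrm{pr}^*P_0$. Choose integral classes $u_i$, of degrees $2m_i$, that are polynomial generators of $H^*(BH^0)$. The classes $\varphi^*u_i$ vanish rationally, so they are torsion. After replacing the $u_i$ by nonzero multiples, we may assume that $\varphi^*u_i=0$ integrally.

The map $(u_i):BH^0\to\prod_iK(\mathbb Z,2m_i)$ is a rational cohomology isomorphism between simply connected spaces of finite type. By Serre's theorem, it is an isomorphism on rational homotopy groups. Its homotopy fibre $\mathcal F$ is therefore connected, with finite abelian homotopy groups. By the choice of the $u_i$, the map $\varphi$ lifts to $\mathcal F$.

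Let $\mathcal F_j$ be the $(j-1)$-connected cover of $\mathcal F$, so that $\mathcal F_1=\mathcal F$. The only obstruction to lifting a map $N\to\mathcal F_j$ to $\mathcal F_{j+1}$ lies in $H^j(N;\pi_j\mathcal F)$. By the first paragraph, precomposition with a dilation removes it. After finitely many steps, some $\varphi\circ\lambda_k$ factors through $\mathcal F_j$ with $j>\dim N$. It is then null-homotopic. ∎

A smooth section of this trivial bundle is a map $\Pi:N\to G$ that satisfies (5) with $\pi=m\cdot\mathrm{pr}$ and $m=k_0k$. Take
$$
f(\alpha,\beta)\,c=\big(c/m,\ b(\alpha,c/m)\big).
$$
The internal model of (6) is then the nilflow (1) with velocity $\omega/m$. Lemma 2 completes the proof of Theorem 1(a).

### 3.3 Almost periodic inputs

We first choose $\varepsilon_0$. The sets
$$
S_\varepsilon=\{g\in G:\ \operatorname{dist}(g\,r(\theta),r(\theta))\le2\varepsilon\text{ for all }\theta\}
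$$
are compact. As $\varepsilon\downarrow0$ they decrease to $S_0$, which is finite because $\Sigma$ is finite. Take an open neighbourhood of $I$ that contains no nontrivial subgroup and whose boundary misses $S_0$. Choose $\varepsilon_0\in(0,\iota)$ so that this boundary also misses $S_{\varepsilon_0}$. Every connected subgroup contained in $S_{\varepsilon_0}$ is then trivial. Hence every compact subgroup contained in $S_{\varepsilon_0}$ is finite.

Let $U(t)=U_0(t)+o(1)$ with $U_0$ almost periodic. Suppose that the upper limit in (b) equals $\varepsilon<\varepsilon_0$.

*Step 1: a minimal set.* The hull of $(U_0(t),\omega t)$ is a compact connected metrisable abelian group $W$, with a dense one-parameter subgroup $\gamma:\mathbb R\to W$. It carries a continuous map $\bar U:W\to\mathfrak g$ and a surjective homomorphism $\vartheta:W\to\mathbb T^d$ such that
$$
U_0(t)=\bar U(\gamma(t)),\qquad \omega t=\vartheta(\gamma(t)).
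$$
Put $\theta(w)=\theta_0+\vartheta(w)$. On $G\times W$, consider the flow
$$
\dot X=X\bar U(w),\qquad w(t)=w(0)+\gamma(t).
$$
It commutes with left multiplication by $G$.

Since the error is bounded and $G\to Y$ is proper, the curve $(X(t),\gamma(t))$, $t\ge0$, is precompact. Its limit set is invariant under the flow, because $U-U_0\to0$. Let $M$ be a minimal subset of this limit set. Then $M$ is connected and projects onto $W$, and $\operatorname{dist}(X\mathring y,r(\theta(w)))\le\varepsilon$ on $M$.

Let $K=\{g\in G:gM=M\}$, which is a compact group. If $(X,w)$ and $(gX,w)$ both lie in $M$, then the minimal sets $M$ and $gM$ meet, so $g\in K$. Thus $K$ acts freely on $M$, and $M/K=W$.

*Step 2: $K$ is finite.* For $g\in K$ and $(X,w)\in M$, write $r=r(\theta(w))$. Then
$$
\operatorname{dist}(gr,r)\le\operatorname{dist}(gr,gX\mathring y)+\operatorname{dist}(gX\mathring y,r)\le2\varepsilon .
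$$
Every phase occurs as some $\theta(w)$, so $K\subset S_\varepsilon$. Hence $K$ is finite.

*Step 3: cohomology.* The group $W$ is an inverse limit of tori, each mapping onto $\mathbb T^d$ by a homomorphism. Each such homomorphism is injective in rational cohomology. By continuity of Čech cohomology, $H^*(\mathbb T^d)\to H^*(W)$ is injective. Since $K$ is finite, (F1) shows that $H^*(\mathbb T^d)\to H^*(M)$ is injective as well. By Lemma 1, this map kills $\mathcal I$. Hence $\mathcal I=0$.

This proves the inequality in (b). Conversely, if $\mathcal I=0$, the nilmanifold of part (a) is a torus and all steady-state inputs are quasi-periodic. Theorem 1(b) follows.

### 3.4 The dimension of the steady state

An attractor need not be a manifold, nor a bundle over the exosystem. The next result shows that stability alone forces it to have enough dimensions. It does not use Assumption 2.

**Proposition 1.** *Let $\dot q=\Phi(q,\theta)$, $\dot\theta=\omega$ be a locally Lipschitz system on $Q\times\mathbb T^d$, where $Q$ is a manifold. Let $A$ be a nonempty, compact, invariant, asymptotically stable set. Suppose that, on some neighbourhood of $A$, the projection to $\mathbb T^d$ lifts continuously to $P$. Then $\dim A\ge d+\rho$. If $\mathcal I\ne0$, then $\dim A\ge d+1$.*

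*Proof.* Let $\phi_t$ be the flow. By stability, $A$ has a forward invariant open neighbourhood that lies in its basin and on which the lift exists. Let $O$ be a component of this neighbourhood that meets $A$. Replace $A$ by the compact set $A\cap O$. Then $O$ is forward invariant, and $A$ attracts the compact subsets of $O$ uniformly.

*Step 1: if $H_j(O;L)\neq0$ for some local system $L$, then $\dim A\ge j$.*

Let $m=\dim A$. Cover $A$ by finitely many small open subsets of $O$, at most $m+1$ of which meet at any point. A partition of unity maps their union $O'$ to the nerve of the cover, a complex of dimension at most $m$.

Embed $O$ in a Euclidean space. Send each vertex of the nerve to a point of the corresponding set, extend linearly, and retract to $O$ in a tubular neighbourhood. If the cover is fine enough, the composite $O'\to O$ is homotopic to the inclusion.

Every homology class of $O$ is carried by a compact set, which the flow moves into $O'$. Hence $H_j(O;L)=0$ for $j>m$.

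*Step 2: finiteness on the covering.* Let $\tilde O$ be the preimage of $O$ in $Q\times\mathbb R^d$. We claim that $H_*(\tilde O;L)$ is finite-dimensional for every local system $L$ of rank one over any field.

For $x=(q,\theta)$, write $x+v=(q,\theta+v)$. Choose a compact neighbourhood $B\subset O$ of $A$. Then choose $\eta>0$ and $T>0$ such that
$$
B^+=\{x+v:x\in B,\ |v|\le\eta\}\subset O,\qquad \phi_T(B^+)\subset B .
$$
Let $\tilde B$ be the preimage of $B$. The flow deforms any compact subset of $\tilde O$ into $\tilde B$.

Suppose that a compact subset of $\tilde B$ has all its phases within distance $\tau$ of some $\theta_*\in\mathbb R^d$. Apply to it the map
$$
x\longmapsto\phi_T\Big(x-\eta\,\frac{\theta-\theta_*}{\max(\eta,|\theta-\theta_*|)}\Big).
$$
This map is homotopic in $\tilde O$ to the inclusion. Its image lies in $\tilde B$ and has all its phases within distance $\max(\tau-\eta,0)$ of $\theta_*+T\omega$. After finitely many repetitions, the set lies in a single slice $\tilde B\cap\{\theta=\text{const}\}$.

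Take a finite subcomplex containing $B$ in a triangulation of $O$, and lift it to $\tilde O$. By periodicity, every slice lies in a subcomplex with at most $n_0$ simplices, where $n_0$ does not depend on the slice. Any finite family of classes in $H_*(\tilde O;L)$ comes from one such subcomplex. Therefore $\dim H_*(\tilde O;L)\le n_0$.

In particular, $\tilde O$ has finitely many components. So the image $\Lambda$ of $\pi_1(O)$ in $\mathbb Z^d$ has finite index.

*Step 3: a nilpotent covering.* Choose linearly independent integral classes $b=(b_1,\dots,b_\rho)$ in $\mathcal I\cap H^2(\mathbb T^d)$. By Lemma 1 and compactness of $P$, we may multiply them by integers so that they vanish in $H^2(P;\mathbb Z)$. They then vanish in $H^2(O;\mathbb Z)$, so $O\to\mathbb T^d$ lifts to $N_b$.

Let $\Gamma$ be the image of $\pi_1(O)$ in $\Gamma_b$, and let $\Xi=\Gamma\cap(\{0\}\times\mathbb Z^\rho)$. Then $\Xi$ is central and $\Gamma/\Xi=\Lambda$. Since the $b_i$ are independent and $\Lambda$ has finite index, the commutators $2b(\Lambda,\Lambda)$ span $\mathbb Q^\rho$. Hence
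$$
\Xi\cong\mathbb Z^\rho,\qquad [\Gamma,\Gamma]\text{ has finite index in }\Xi. \tag{7}
$$
Let $\hat O\to O$ be the connected covering with group $\Gamma$. The quotient $O_1=\hat O/\Xi$ is a component of $\tilde O$.

*Step 4: the centre contributes $\rho$ dimensions.* Let $\mathcal R=\mathbb C[\Xi]$, a Laurent polynomial ring in $\rho$ variables. The singular chain complex $C=C_*(\hat O;\mathbb C)$ is free over $\mathcal R$, and $\Gamma$ acts on it $\mathcal R$-linearly.

Choose a prime ideal $\mathfrak p$ that is minimal among those with $H_*(C)_{\mathfrak p}\ne0$. One exists because $H_0(C)\neq0$. Let $h$ be its height and $\mathbb K$ its residue field. Let $j_0$ be the largest degree with $H_{j_0}(C)_{\mathfrak p}\ne0$, which is finite because $\hat O$ is a manifold.

Put $\bar C=C\otimes_{\mathcal R}\mathbb K$, and consider the Künneth spectral sequence
$$
\operatorname{Tor}_i^{\mathcal R_{\mathfrak p}}\big(H_j(C)_{\mathfrak p},\mathbb K\big)\ \Longrightarrow\ H_{i+j}(\bar C).
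$$
The ring $\mathcal R_{\mathfrak p}$ is regular local of dimension $h$. By the Koszul resolution, $\operatorname{Tor}_i$ vanishes for $i>h$, and $\operatorname{Tor}_h$ is the submodule annihilated by $\mathfrak p$.

By minimality of $\mathfrak p$, each element of $H_{j_0}(C)_{\mathfrak p}$ is annihilated by a power of $\mathfrak p$. So the term at $(h,j_0)$ is nonzero. It lies in the corner of the spectral sequence and survives. Hence $H_{h+j_0}(\bar C)\neq0$.

The complex $\bar C$ computes the homology of $O_1$ with coefficients in a local system of rank one over $\mathbb K$. By Step 2, $H_{h+j_0}(\bar C)$ has a finite dimension $n_1\ge1$. The group $\Gamma$ acts $\mathbb K$-linearly on this space, and each $\zeta\in\Xi$ acts as the scalar $\chi(\zeta)$, its image in $\mathbb K$.

Commutators have determinant one, so $\chi(\zeta)^{n_1}=1$ for $\zeta\in[\Gamma,\Gamma]$. By (7), all values of $\chi$ are roots of unity, and so they lie in $\mathbb C$. Thus $\mathcal R/\mathfrak p=\mathbb C$, the ideal $\mathfrak p$ is maximal, and $h=\rho$.

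Consequently, the largest degree $\ell$ with $H_\ell(\bar C)\ne0$ satisfies $\ell\ge\rho$.

*Step 5: the base contributes $d$ more.* The space $\mathcal V=H_\ell(\bar C)$ is a finite-dimensional complex representation of $\Gamma$. Its dual $\mathcal V^*$ defines a local system on $O$. Since $\Xi$ acts on $\mathcal V^*$ by $\chi^{-1}$, the $\Xi$-coinvariants of $C\otimes\mathcal V^*$ form the complex $\bar C\otimes\mathcal V^*$. The spectral sequence of the covering $O_1\to O$ therefore reads
$$
H_i\big(\Lambda;\ H_j(\bar C)\otimes\mathcal V^*\big)\ \Longrightarrow\ H_{i+j}(O;\mathcal V^*).
$$
As $\Lambda\cong\mathbb Z^d$, its corner term is
$$
H_d(\Lambda;\mathcal V\otimes\mathcal V^*)\cong(\mathcal V\otimes\mathcal V^*)^\Lambda .
$$
This space contains the identity map of $\mathcal V$. Hence $H_{d+\ell}(O;\mathcal V^*)\ne0$, and Step 1 gives
$$
\dim A\ge d+\ell\ge d+\rho .
$$

Finally, suppose that $\ell=0$. Then $\rho=0$, and $O_1$ has the complex homology of a point. The map $O\to\mathbb R^d/\Lambda$ is then an isomorphism in rational cohomology, and so is $O\to\mathbb T^d$. The latter map kills $\mathcal I$ by Lemma 1, so $\mathcal I=0$. Thus $\mathcal I\neq0$ implies $\ell\ge1$. ∎

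*Proof of Theorem 1(c).* Let $A$ be the stable set of a regulator. By Lemma 1, Proposition 1 applies with $Q=G\times Z$. By (F2), it remains to show that the projection $A\to Z$ has finite fibres.

Let $(X,z,\theta)$ and $(X',z,\theta')$ lie in $A$. Along both trajectories $y=\mathring y$. So they have the same controller state and the same input for all $t\ge0$. It follows from (2) that $X'(t)=gX(t)$ for a constant $g$, and hence
$$
r(\theta'+\omega t)=g\,r(\theta+\omega t)\qquad\text{for all }t\ge0 .
$$
By density, $(g,\theta'-\theta)$ belongs to the finite group $\Sigma$. This completes the proof of Theorem 1. ∎

## 4 The Special Case of $\mathrm{SO}(3)$

Consider a rigid body $\dot R=R\Omega_\times$ whose unit axis $\mathring y$ has to point along $r(\theta)\in S^2$. Here $\Omega_\times u=\Omega\wedge u$, the measurement is $y=R^\top r(\theta)$, and $H=\mathrm{SO}(2)$. The distance is the angle, and $\iota=\pi$.

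The bundle $\mathrm{SO}(3)\to S^2$ is the unit tangent bundle, whose Euler number is two. Hence $\mathcal I$ is generated by the class of $r^*\mu$, where $\mu$ is the normalised area form. We call $r$ *twisted* if this class is nonzero. Equivalently, $r$ has nonzero degree on some coordinate two-torus. A twisted map is onto, since a map that misses a point of $S^2$ is null-homotopic.

In this case the constant in Theorem 1(b) can be made as large as possible, and a regulator of least order can be written explicitly. Its state $(\hat R,\hat\theta)$ lies on the manifold $P=\{\hat R\mathring y=r(\hat\theta)\}$, and
$$
\begin{aligned}
\Omega&=\hat R^\top\Delta+k_p\,\mathring y\wedge y, &\qquad \Delta&=r(\hat\theta)\wedge Dr(\hat\theta)\dot{\hat\theta},\\
\dot{\hat R}&=\Delta_\times\hat R, & \dot{\hat\theta}&=\omega+k_p\,Dr(\hat\theta)^\top\hat R\,y .
\end{aligned} \tag{8}
$$

**Proposition 2.** *Let $r:\mathbb T^d\to S^2$ be twisted.*

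**(i)** *For every asymptotically almost periodic $\Omega$ and all initial conditions,*
$$
\limsup_{t\to\infty}\ \operatorname{dist}\big(R(t)\mathring y,\ r(\theta(t))\big)=\pi .
$$

**(ii)** *Under Assumption 2, the least order of a regulator is $d+1$. It is attained by (8) for every $k_p>0$, with local exponential stability.*

**(iii)** *If $d=2$, Assumption 2 holds automatically.*

*Proof.* (i) Suppose that the upper limit is less than $\pi$. Construct $M$ and $K$ as in Step 1 of Section 3.3. If $K$ is finite, Step 3 there gives $\mathcal I=0$, a contradiction.

So $K$ contains all rotations about some unit vector $u$. Consider the function $u^\top(R\mathring y+r)$ on the connected set $M$. It is nonnegative where $r=u$ and nonpositive where $r=-u$. Both values of $r$ occur, so the function vanishes at some $(R,w)\in M$.

At this point, $R\mathring y$ and $-r$ have the same component along $u$. Some $g\in K$ therefore satisfies $gR\mathring y=-r$. The point $(gR,w)$ lies in $M$ and has error $\pi$, again a contradiction.

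(ii) Here $\rho=\sigma=1$, so the least order is $d+1$ by Corollary 1. Apply Lemma 2 with $N=P$, $\Pi(\hat R,\hat\theta)=\hat R$ and
$$
f(\hat R,\hat\theta)\,c=\big((r\wedge Dr\,c)_\times\hat R,\ c\big).
$$
This vector is tangent to $P$, because $(r\wedge Dr\,c)\wedge r=Dr\,c$. We have $J^\top u=(r\wedge u,\ Dr^\top u)$, $\hat Re=r(\hat\theta)-\hat Ry$ and $Dr^\top r=0$. With these substitutions, (6) becomes (8).

(iii) Suppose that $Dr\,\delta=-\xi\wedge r$. The contraction of $\mu$ with a rotation field is exact. So the contraction of $r^*\mu=\psi(\theta)\,d\theta_1\wedge d\theta_2$ with $\delta$ is exact. Its coefficients $\psi\delta_1$ and $-\psi\delta_2$ therefore have zero mean. The mean of $\psi$ is the degree of $r$, so $\delta=0$. Then $\xi\wedge r\equiv0$, and $\xi=0$ because $r$ is onto. ∎

**Remark 2.** In (8), $\mathring y^\top\Omega=0$, so the regulator commands no rotation about the pointing axis. Its feedforward and proportional terms resemble those of [7], with the internal state $\hat R$ in place of the measured attitude.

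**Remark 3.** Proposition 1 and Proposition 2(i) do not depend on how the angular velocity is produced. Consider a torque-driven body with any sensors and any time-invariant, finite-dimensional, locally Lipschitz controller, and let $r$ be twisted. Take a compact, asymptotically stable invariant set on which the body never points exactly away from the target. This set has dimension at least $d+1$, and none of its trajectories has an almost periodic angular velocity.

## 5 Illustrative Examples

**A target with two harmonics.** Let $\varphi_i=2\pi\theta_i$, and let $\omega_1/\omega_2$ be irrational. A camera at the origin has to follow the target
$$
p=\big(\sin\varphi_1,\ \sin\varphi_2,\ 1-\cos\varphi_1-\cos\varphi_2\big),\qquad r=p/|p| .
$$
The position $p$ is a linear output of an exosystem $\dot w=Sw$ of order five with $S=-S^\top$. The same map serves as a magnetic field in [14, 15].

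Where both sines vanish, the third entry of $p$ is $-1$, $1$ or $3$. So $p$ never vanishes. The direction $(0,0,-1)$ has the single preimage $\theta=0$, which is a regular point. Hence $r$ has degree $\pm1$.

By Proposition 2, every almost periodic angular velocity gives a pointing error with upper limit $180^\circ$. The controller (8), of order three, regulates the error locally and exponentially, and no regulator of order two exists. These conclusions persist under small smooth perturbations of $p$, because the degree does.

**The worst case.** Let $d\ge2$, and take one camera for each pair $i<j$. Thus $G=\mathrm{SO}(3)^{d(d-1)/2}$ and $H$ is a torus. Give camera $(i,j)$ the reference $r(\theta_i,\theta_j)$ of the first example.

Assumption 2 follows from Proposition 2(iii), applied to each camera. The Chern classes of $P$ are $\pm2\,d\theta_i\wedge d\theta_j$, so $\rho=d(d-1)/2$. Corollary 1 gives
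$$
n_*=d(d+1)/2 .
$$
The general upper bound is therefore attained, although the exosystem has dimension only $d$.

## 6 Conclusion

Error-feedback regulation on matrix Lie groups was studied for quasi-periodic references in a homogeneous space, with a compact stabiliser and no continuous symmetry. The rational characteristic classes of the zero-error bundle decide whether oscillators can serve as an internal model. When they cannot, a two-step nilflow can, and the regulator must have more states than the exosystem.

The least order was found exactly when $H^0$ is abelian or $d\le4$. For nonabelian $H^0$, $d\ge5$ and $\mathcal I\neq0$, Theorem 1 gives only the bounds
$$
d+\max(1,\rho)\ \le\ n_*\ \le\ d+\min(\sigma,\dim H).
$$
The regulators constructed here are local, and they use exact knowledge of $r$ and $\omega$. Uncertain references and exosystems that are not quasi-periodic remain to be treated.
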